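# Optimal One-Round Counting of Arbitrary Subgraphs in the Robust Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wedge shuffling lets a data collector count triangles and 4-cycles under edge DP (Differential Privacy) from one round of anonymous messages. Longer cycles and paths are also made of wedges, so it is natural to ask how far the idea reaches.

In this paper, we determine the optimal MSE (Mean Squared Error), up to logarithmic factors, for every connected pattern $H$ in $n$-user graphs of bounded degree. We consider one-round algorithms that combine a common shuffled randomizer with local reports, and that stay private when only a small constant fraction of users respond. Unless $H$ is a star, the optimal MSE is $\tilde\Theta(n^{\rho(H)})$, where $\rho(H)$ is the least fractional cost of dominating a vertex cover of $H$, capped at 2. The exponent is $1$ for triangles and 4-cycles, $3/2$ for 5- and 6-cycles, and can be any rational number in $[1,2]$. In particular, one can improve polynomially on the trivial estimate exactly for cycles of length at most six and paths of at most four hops.

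## 1 Introduction

Counts of small subgraphs describe how a network is organized, but they are computed from sensitive friendships. In a decentralized network, each user knows only her own friends, and any pattern other than a star has to be pieced together from several users' reports.

Imola, Murakami, and Chaudhuri [17] showed that a shuffler makes this possible in one round. In their *wedge shuffling*, each user anonymously reports whether she is a common friend of a given pair of users. A wedge and an edge make a triangle, and two wedges make a 4-cycle. They suggested 3-hop paths and $k$-triangles as further targets.

Three wedges make a 6-cycle, and four make an 8-cycle. We therefore ask: **which subgraphs can be assembled from one round of shuffled reports, and how does the error depend on their shape?**

We study the dependence on the number $n$ of users and treat the maximum degree as a constant. Every count is then $O(n)$, so answering zero has MSE $O(n^2)$. We require the standard *robust* form of shuffle privacy [3], which must survive dropouts.

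**Our Contributions.** We associate an exponent $\rho(H)\in[1,2]$ with each connected pattern $H$ and prove the following.

- We propose *star shuffling*, which achieves MSE $\tilde O(n^{\rho(H)})$. This is $\tilde O(n)$ for all four patterns named above from [17], and $\tilde O(n^{3/2})$ for 5- and 6-cycles.
- Our main result is a matching lower bound of $\Omega((n/\log n)^{\rho(H)})$ for every non-star $H$. It allows any number of messages and any estimator. The central difficulty is that each edge is known to two users.
- Like the model of [17], this bound assumes a common shuffled randomizer. We remove that assumption for cycles of length $4$, $6$, or at least $8$, and for paths of at least five hops. For such paths, tolerating even $1\%$ of dropouts forces MSE $\Omega(n^2)$.

Our results are theoretical, and we do not optimize the dependence on the degree. All proofs appear in Appendices A–C.

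## 2 Related Work

**Non-private Subgraph Counting.** Our algorithm combines color coding [2], sketches with random roots of unity [19, 20], and the choice of hash ranges by a linear program, which comes from parallel join algorithms [1, 4]. Fractional covers also govern lower bounds on communication for joins [4] and on sketch size for subgraph counting [18]. Those bounds limit message length, whereas our users may send arbitrarily long messages.

**Private Subgraph Counting.** Under LDP (Local DP), Imola *et al.* [16] study stars and triangles, and Eden *et al.* [9] prove a tight one-round bound for triangles in dense graphs. With several rounds, absolute error $\tilde O(\sqrt n)$ is achievable at bounded degree for trees [15] and, by work of Chen and Peng [6], for every connected pattern. Thus the exponent for interactive LDP does not depend on the pattern.

**Shuffle Model.** The model was analyzed in [7, 10], and lower bounds for its robust version on tabular data appear in [3, 8]. At constant degree, the unbiased triangle and 4-cycle algorithms of [17] have MSE $O(n^3)$. Fang and Yi [11] give improved protocols for triangles, 4-cycles, and 3-hop paths, all of which have $\rho=1$. Bitansky *et al.* [5] show that, without robustness, shuffling can simulate any central mechanism. Some requirement such as robustness is therefore needed for a lower bound. To our knowledge, no earlier work determines the robust error for general patterns.

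## 3 Preliminaries

### 3.1 Notation

Let $G$ be an undirected graph on the users $[n]$. Let $H=(V_H,E_H)$ be a connected pattern with $k\ge2$ nodes, and let $f^H(G)$ be the number of its copies in $G$, not necessarily induced. We write $i,j$ for users and $u,v,w$ for nodes of $H$. Let $N(v)$ be the set of neighbors of $v$ in $H$, and $N[v]=N(v)\cup\{v\}$. A single edge counts as a star.

The degree bound $d$ is at least the maximum degree of $H$. Hidden constants depend on $H$ and $d$, and in lower bounds also on $\epsilon$ and $\gamma$ below. The tilde hides powers of $\log(n/\delta)$.

### 3.2 Differential Privacy and the Shuffle Model

A mechanism $\mathcal M$ provides *$(\epsilon,\delta)$-edge DP* if $\Pr[\mathcal M(G)\in O]\le e^\epsilon\Pr[\mathcal M(G')\in O]+\delta$ for all events $O$ and all $G,G'$ differing in one edge. A user's randomizer provides *$\epsilon$-edge LDP* if the same holds, with $\delta=0$, when one entry is added to or removed from her list.

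In a *one-round algorithm*, all parties see a public random string. User $i$ holds the list $E_i=\{(i,j): j\text{ is a friend of }i\}$. Using independent private coins, she sends:

- to the shuffler, a finite multiset $\mathcal R(E_i)$ of messages from a countable set, where $\mathcal R$ is common to all users;
- optionally, a *direct report* $\mathcal Q_i(E_i)$ to the data collector.

The collector sees the direct reports and the union of the multisets. A nonempty list contains its owner's ID. Hence "common" only means that all friendless users draw their shuffled messages from the same distribution.

**Definition 3.1** (Robust edge DP, after [3]). An algorithm is *$(\epsilon,\delta,\gamma)$-robust* if the following hold for every public string. First, the union of $\mathcal R(E_i)$ over any set of at least $\lfloor\gamma n\rfloor$ users provides $(\epsilon,\delta)$-edge DP. Second, each $\mathcal Q_i$ provides $\epsilon$-edge LDP.

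In particular, an edge stays protected when one of its endpoints drops out.

This is the architecture of [17]. Parallel shuffles amount to one shuffle of labeled messages, and local edges and noisy degrees are direct reports. Those algorithms meet the definition once the two users of a pair also randomize their own zero wedge indicators and the noise is calibrated to $\gamma n$ users.

### 3.3 Utility Metrics

The MSE of an estimator $\hat f$ is the maximum of $\mathbb E[(\hat f-f^H(G))^2]$ over graphs $G$ of maximum degree at most $d$, with all users responding. Privacy is required for all graphs.

## 4 Shuffle Model for Arbitrary Subgraphs

### 4.1 Our Technical Motivation

A 6-cycle consists of three wedges with endpoints $(i,j)$, $(j,l)$, and $(l,i)$. Suppose the collector learns every wedge count with constant noise. Multiplying these counts still creates $n^3$ noise terms.

Now hash the endpoints into $m$ buckets. Only $m^3$ terms remain, but each cell also receives about $n/m^2$ unrelated wedges. This suggests a variance of $m^3(1+n/m^2)^3$, which has order $n^{3/2}$ at $m=\sqrt n$. So each table should have at least $n$ cells, and subject to this, the product of the hash ranges should be small.

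### 4.2 Our Approach: Star Shuffling

For general $H$, users who play the roles in a vertex cover $S$ report their stars, and role $u$ is hashed into $n^{x_u}$ buckets. The rule above leads to the linear program

$$
\rho(S)=\min\Big\{\sum_{u\in V_H}x_u:\ x\ge0,\ \sum_{u\in N[v]}x_u\ge1\ \text{ for all }v\in S\Big\}.\tag{1}
$$

By duality,

$$
\rho(S)=\max\Big\{\sum_{v\in S}y_v:\ y\ge0,\ \sum_{v\in S\cap N[u]}y_v\le1\ \text{ for all }u\in V_H\Big\}.\tag{2}
$$

We define $\rho(H)=\min\{2,\min_S\rho(S)\}$, where $S$ ranges over the vertex covers of $H$.

**Proposition 4.1.**

1. We have $\rho(H)\ge1$, with equality if some $N[u]$ is a vertex cover. This includes 4-cycles, paths of at most four hops, cliques, and unions of triangles sharing an edge.
2. The $k$-cycle has $\rho=3/2$ for $k\in\{5,6\}$ and $\rho=2$ for $k\ge7$.
3. Paths of at least five hops have $\rho=2$.
4. Every rational number in $[1,2]$ equals $\rho(H)$ for some $H$.

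## 5 Subgraph Counting Based on Star Shuffling

**Algorithm.** Fix a vertex cover $S$ and an optimal $x$ in (1). Let $m_u=\lceil n^{x_u}\rceil$ and $S_u=S\cap N[u]$, which is nonempty.

Given a coloring $c:[n]\to V_H$, a *$v$-star* is a map $\psi:N[v]\to[n]$ such that $c(\psi(u))=u$ for all $u\in N[v]$ and $\psi(v)$ is adjacent to $\psi(u)$ for all $u\in N(v)$. User $\psi(v)$ can list her own $v$-stars. A *phase* is a fourth root of unity.

> **Algorithm 1: $\mathsf{SShuffle}_H$**, with noise parameter $\lambda\ge1$.
>
> 1. **[Public]** Independently draw a uniform coloring $c$ and uniform functions $h_u:[n]\to[m_u]$. For each $u$ and $i$, independently draw phases $(s_{u,v}(i))_{v\in S_u}$ uniformly subject to their product being $1$.
> 2. **[User]** Keep at most $d$ friends. For each $v\in S$ and each $v$-star $\psi$ centered at the user, send
> $$\Big(v,\ \big(h_u(\psi(u))\big)_{u\in N[v]},\ \prod_{u\in N[v]}s_{u,v}(\psi(u))\Big).$$
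> 3. **[User]** For every possible message, send an independent $\mathrm{Poisson}(\lambda/n)$ number of extra copies.
> 4. **[Collector]** For $b\in\prod_u[m_u]$, let $T_v(b)$ be the sum of the phases in the messages beginning with $(v,b|_{N[v]})$. Output
> $$\hat f=\frac{k^k}{|\mathrm{Aut}(H)|}\,\mathrm{Re}\sum_b\prod_{v\in S}T_v(b).$$

All messages go through the shuffler. Step 3 is the Poisson mechanism [13].

**Theoretical Properties.** We first state the privacy guarantee.

**Theorem 5.1.** Let $\epsilon,\delta\in(0,1]$ and $\gamma\in[1/n,1]$. Then $\mathsf{SShuffle}_H$ is $(\epsilon,\delta,\gamma)$-robust for some $\lambda=O(\log(2/\delta)/(\gamma\epsilon^2))$.

Next, we bound the error.

**Theorem 5.2.** On graphs of maximum degree at most $d$, $\mathsf{SShuffle}_H$ is unbiased and has MSE $O(\lambda^{|S|}n^{\rho(S)})$.

Choosing the best $S$, or answering zero when $\rho(H)=2$, gives MSE $\tilde O(n^{\rho(H)})$ for constant $\epsilon$ and $\gamma$. For cycles of length at most six and paths of at most four hops, all covering constraints in (1) can be made tight. Each user then sends $O(\lambda)$ messages of $O(\log n)$ bits in expectation.

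## 6 Lower Bounds

### 6.1 Overview

Users do not have independent inputs, since each edge is reported from both ends. The collector might compare the two sides and cancel the interference that limits Algorithm 1. We rule this out with three techniques.

**Star Decomposition.** We compare graphs built from even and from odd edge subsets of $H$. An exact identity writes the difference between the two message distributions as a sum of products. In each product, every node of some vertex cover contributes the effect of either a direct report or a *whole* star, including the messages of its leaves.

**Decoy Stars.** We add many random stars, which contain no copy of $H$. Privacy bounds the effect of one more star. The decoys hide the directions in which this effect is concentrated, and what remains is spread over about $n/\log n$ directions.

**Multiplying Spread Effects.** We show that a product of such effects has squared norm $\tilde O(n^{-\rho(H)})$. This is where the dual program (2) enters.

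### 6.2 Algorithms with a Common Randomizer

**Theorem 6.1.** Let $H$ be connected and not a star. Let $\epsilon$ be any constant, $\delta\le n^{-3/2}$, and $\gamma\le1/(8|E_H|)$. For every $(\epsilon,\delta,\gamma)$-robust one-round algorithm, there is a graph of maximum degree at most $d$ on which the absolute error is $\Omega((n/\log n)^{\rho(H)/2})$ with probability at least $2/5$. In particular,

$$\mathrm{MSE}=\Omega\big((n/\log n)^{\rho(H)}\big).$$

Stars must be excluded. Each user can count her own stars, so the Poisson mechanism gives MSE $O(\lambda)$ for them.

### 6.3 Algorithms with User-Dependent Randomizers

For most cycles and paths, a separate argument covers all one-round algorithms and larger $\gamma$.

**Theorem 6.2.** Allow each user $i$ her own shuffled randomizer $\mathcal R_i$. Let $\epsilon$ be any constant and $\delta\le1/n$. Every $(\epsilon,\delta,\gamma)$-robust one-round algorithm satisfies the following.

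1. If $\tau\in\{2,3,4\}$, $\gamma\le1/\tau$, and $H$ is a cycle of length at least $2\tau$, then $\mathrm{MSE}=\Omega(n^{\tau/2})$.
2. If $\gamma<1$ is a constant and $H$ is a path of at least five hops, then $\mathrm{MSE}=\Omega(n^2)$.

### 6.4 Summary

**Table 1.** MSE at constant degree, under the conditions of Theorem 6.1.

| Pattern | Unbiased algorithms in [17] | Optimal one-round MSE |
|---|---|---|
| Triangle, 4-cycle | $O(n^3)$ | $\tilde\Theta(n)$ |
| 3- and 4-hop paths, larger cliques | – | $\tilde\Theta(n)$ |
| 5- and 6-cycles | – | $\tilde\Theta(n^{3/2})$ |
| Longer cycles and paths | – | $\tilde\Theta(n^2)$ |
| Any connected non-star $H$ | – | $\tilde\Theta(n^{\rho(H)})$ |

Table 1 shows that a pattern can be easier than its own subgraph: 6-cycles can be counted, while 5-hop paths cannot.

**Comparison with the Central and Local Models.** The central Laplace mechanism has MSE $O(1)$ for all these patterns. Interactive LDP achieves absolute error $\tilde O(\sqrt n)$ with probability $2/3$ [6]. Hence, whenever $\rho(H)>1$, a few rounds without a shuffler are polynomially more accurate than one robust round with a shuffler.

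## 7 Conclusion

We determined the optimal error exponent of robust one-round shuffling for every connected pattern. Three questions remain open. The first is whether Theorem 6.1 holds for user-dependent randomizers in general; for 5- and 7-cycles, Theorem 6.2 falls short by a factor of $\sqrt n$. The others are the optimal exponent when most users are guaranteed to respond, and the optimal dependence on $d$.

## A Proofs of Statements in Section 4

### A.1 Proof of Proposition 4.1

(1) Any one constraint in (1) gives $\rho(S)\ge1$. If $N[u]$ is a cover, take $S=N[u]$ and $x_u=1$.

(2) A minimal cover of the $k$-cycle has at least $\lceil k/2\rceil$ nodes, no three of them consecutive. So $y\equiv1/2$ on these nodes is feasible in (2), and every cover has $\rho(S)\ge\lceil k/2\rceil/2$. For equality when $k=5,6$, take $S=\{1,3,5\}$. Put $x=1/2$ on $\{1,2,4\}$ if $k=5$, and on $\{2,4,6\}$ if $k=6$.

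(3) A cover contains an endpoint of the first edge and an endpoint of the last. Their closed neighborhoods are disjoint, so $\rho(S)\ge2$.

(4) Let $1<a/b<2$, with $a,b$ scaled up so that $2b/(b+1)\ge a/b$. Let $H$ be the incidence graph between $[a]$ and its $b$-subsets. Taking all subsets as $S$, and $x=1/b$ on the elements, gives $\rho(H)\le a/b$.

If a cover contains a whole side, uniform weights of total $a/b$ on that side are feasible in (2). Otherwise it misses a node on each side, so it contains at least $b$ nodes of each side. Weight $1/(b+1)$ on $b$ nodes of each side is feasible and has total at least $a/b$. ∎

## B Proofs of Statements in Section 5

### B.1 Proof of Theorem 5.1

Fix the public string and the responding users. The output is a histogram with independent $\mathrm{Poisson}(\Lambda)$ noise in each cell, where $\Lambda\ge\gamma\lambda/2$. Each user sends at most $d^{k-1}$ messages in Step 2. One edge therefore causes at most $\Delta=4d^{k-1}$ unit changes.

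For $X\sim\mathrm{Poisson}(\Lambda)$, we have $\Pr[X+1=z]/\Pr[X=z]=z/\Lambda$. Suppose $\Lambda\ge C\epsilon_0^{-2}\log(2/\delta_0)$ for a large absolute constant $C$. By the Chernoff bound, both $X/\Lambda$ and $(X+1)/\Lambda$ lie in $[e^{-\epsilon_0},e^{\epsilon_0}]$ except with probability $\delta_0$. A unit change is thus protected with parameters $(\epsilon_0,\delta_0)$. Take $\epsilon_0=\epsilon/\Delta$ and $\delta_0=\delta/(e\Delta)$, and apply group privacy. ∎

### B.2 Proof of Theorem 5.2

Fix the coloring. Write $T_v=T_v^0+\xi_v$, where $\xi_v$ comes from Step 3. The noise in different cells is independent, with mean zero and $\mathbb E|\xi_v(b)|^2=4\lambda$. Then

$$\sum_b\prod_{v\in S}T_v(b)=\sum_{Q\subseteq S}Y_Q,\qquad Y_Q=\sum_b\prod_{v\in Q}T^0_v(b)\prod_{v\in S\setminus Q}\xi_v(b).$$

Expand $Y_Q$ over tuples $\Psi=(\psi_v)_{v\in Q}$ of stars. Let $r_u$ be the number of distinct users among $\psi_v(u)$, $v\in Q\cap S_u$. Call $\Psi$ *consistent* if $Q=S$ and every $r_u=1$.

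**Expectation.** Since $S$ is a vertex cover, consistent tuples correspond to color-respecting embeddings of $H$. Each contributes exactly $1$. Every other tuple has mean zero, because of a noise factor or the phases at a node with $r_u\ge2$.

Let $X$ be the number of consistent tuples. Over the coloring, $\mathbb EX=|\mathrm{Aut}(H)|f^H(G)/k^k$, so $\hat f$ is unbiased. Moreover, $\mathbb V[X]=O(n)$, since each of the $O(n)$ embeddings meets $O(1)$ others. It remains to bound the second moment of each $Y_Q$ with the consistent tuples removed.

**Contribution of a Pair of Tuples.** Let $U=\bigcup_{v\in S\setminus Q}N[v]$. Averaging over the noise gives the factor $(4\lambda)^{|S\setminus Q|}$ and forces the two bucket vectors to agree on $U$. The remaining expectation for a pair $(\Psi,\Psi')$ factors over the nodes $u$.

- Suppose $u\in U$. Only a proper subset of the phases at $u$ occurs, so they are independent and uniform. The factor vanishes unless $\psi_v(u)=\psi'_v(u)$ for all $v\in Q\cap S_u$.
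- Suppose $u\notin U$. The factor vanishes unless, for each user $i$, the difference $\mathbf 1[\psi_v(u)=i]-\mathbf 1[\psi'_v(u)=i]$ is the same for all $v\in S_u$. So either the tuples agree at $u$, or each uses a single user at $u$.

In every surviving case, summing over the buckets gives the factor $m_u^{1-r_u}$. The two tuples have the same pattern of equalities. They also agree at every *anchor*, meaning a node with $u\in U$ or $r_u\ge2$.

**Counting Pairs.** Fix one of the $O(1)$ equality patterns. Link $v,w\in Q$ if $\psi_v(u)=\psi_w(u)$ for some $u$, and let $p$ be the number of connected classes. Bounded degree leaves $O(n^p)$ choices of $\Psi$.

Every class contains a node $v$ with an anchor in $N[v]$. Otherwise, for each $v$ in the class and each $u\in N[v]$, the class would contain all of $S_u$. As $H$ is connected and $S$ is a cover, the class would be $S$, and $\Psi$ would be consistent. Hence each $\Psi$ leaves only $O(1)$ choices of $\Psi'$.

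Choose one node $v$ from each class. At most $r_u$ chosen nodes have $u\in N[v]$, so summing their constraints in (1) gives $\sum_ux_ur_u\ge p$. Therefore $\prod_um_u^{1-r_u}=O(n^{\rho(S)-p})$, and the pattern contributes $O(\lambda^{|S|}n^{\rho(S)})$. ∎

## C Proofs of Statements in Section 6

Throughout, $n$ is sufficiently large. We use Finner's inequality [12]. Let $X_u$ be independent random variables, and let $F_v\ge0$ depend only on $(X_u)_{u\in A_v}$. If $y\ge0$ and $\sum_{v:u\in A_v}y_v\le1$ for all $u$, then

$$\mathbb E\prod_vF_v^{y_v}\le\prod_v(\mathbb EF_v)^{y_v}.$$

### C.1 Multiplying Spread Effects

Call a finite family $(g_\sigma)$ in a real Hilbert space *$\kappa$-spread* if all $\|g_\sigma\|\le1$ and $\mathbb E_\sigma\, g_\sigma g_\sigma^\top\preceq\kappa I$ for uniform $\sigma$. The second condition is equivalent to $\|\mathbb E\,c_\sigma g_\sigma\|^2\le\kappa\,\mathbb Ec_\sigma^2$ for all scalars $c_\sigma$. Applying it to each coordinate of a second family gives

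$$\|\mathbb E\,g_\sigma\otimes b_\sigma\|^2\le\kappa\quad\text{whenever all }\|b_\sigma\|\le1.\tag{3}$$

**Lemma C.1.** Let $A$ be a finite set, $\phi$ be uniform in $A^{V_H}$, and $\kappa\le1$. For each $v\in S$, let $g_v(\phi)$ be $\kappa$-spread and depend only on $\phi|_{N[v]}$. Let $\|g_0(\phi)\|\le1$. Then

$$\Big\|\mathbb E_\phi\,g_0(\phi)\otimes\bigotimes_{v\in S}g_v(\phi)\Big\|^2\le\kappa^{\min\{2,\rho(S)\}}.$$

*Proof.* If $N[v]\cap N[w]=\emptyset$ for some $v,w\in S$, then $g_v\otimes g_w$ is $\kappa^2$-spread, and (3) applies. Otherwise, take an optimal $y$ in (2). It satisfies $y_v+y_w\le1$ for all $v\ne w$.

Let $K_v=\langle g_v(\phi),g_v(\phi')\rangle$ for independent $\phi,\phi'$. The squared norm equals $\mathbb E\,K_0\prod_{v\in S}K_v$. All $|K_v|\le1$, and $\mathbb EK_v^2\le\kappa$ for $v\in S$. If all $y_v\le1/2$, then $|K_v|\le(K_v^2)^{y_v}$. Finner's inequality for the variables $(\phi(u),\phi'(u))$ then gives the claim. If some $y_v=1$, then $\rho(S)=1$, and (3) suffices.

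Finally, suppose $1/2<y_v<1$, and put $\eta=2-2y_v$. Fix $\phi,\phi'$ outside $N[v]$. Let $I$ and $F_w$ be the conditional expectations of $K_0\prod_{w\in S}K_w$ and of $K_w^2$. By (3) and Cauchy–Schwarz, $|I|\le\kappa$.

Give weight $1/2$ to $v$ and weight $y_w/\eta\le1/2$ to each $w\ne v$. These weights sum to at most $1$ at every node of $N[v]$. Finner's inequality thus gives $|I|\le\kappa^{1/2}\prod_{w\ne v}F_w^{y_w/\eta}$. Combining the two bounds with exponents $1-\eta$ and $\eta$, we get

$$|I|\le\kappa^{y_v}\prod_{w\ne v}F_w^{y_w}.$$

Finner's inequality on the coordinates outside $N[v]$ now gives $\mathbb E|I|\le\kappa^{\rho(S)}$. ∎

### C.2 Star Decomposition

For $v\in V_H$ and $\emptyset\ne B\subseteq N(v)$, take commuting variables $R_{v,B}$ and $\zeta_{v,B}$. They will describe the shuffled messages and the direct report of $v$ when her neighbors are $B$. Set $R_{v,\emptyset}=1$ and $\zeta_{v,\emptyset}=0$, and abbreviate $\{w\}$ to $w$ in subscripts. Define

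$$P_{v,B}=R_{v,B}\prod_{w\in B}R_{w,v},\qquad \nu=\sum_{F\subseteq E_H}(-1)^{|E_H\setminus F|}\prod_{v\in V_H}(1+\zeta_{v,N_F(v)})R_{v,N_F(v)},$$

where $N_F(v)$ is the set of neighbors of $v$ in $F$.

**Lemma C.2.** The polynomial $\nu$ is a sum of $O(1)$ terms $\pm\Pi\prod_{v\in S}\theta_v$. In each term, $S$ is a vertex cover, each $\theta_v$ has the form $\zeta_{v,B}$ or $P_{v,B}-1$, and $\Pi$ is a monomial in the $R$ variables with $\deg\Pi+|S|\le4|E_H|$.

*Proof.* We have $P_{v,B}\prod_{w\in B}R_{v,w}=R_{v,B}\prod_{w\in B}P_{v,w}$. Hence $(1+\zeta_{v,B})R_{v,B}=\prod_{w\in B}R_{v,w}+X_{v,B}$, where

$$X_{v,B}=\zeta_{v,B}R_{v,B}+(P_{v,B}-1)\prod_{w\in B}R_{v,w}-R_{v,B}\Big(\prod_{w\in B}P_{v,w}-1\Big).$$

Note that $X_{v,\emptyset}=0$. After telescoping the last bracket, each summand of $X_{v,B}$ is, up to sign, one factor $\theta_v$ times a monomial of degree at most $2|B|-1$.

Substitute this into $\nu$ and expand. Fix the set $S_0$ of nodes contributing an $X$, and fix $F$ on the edges meeting $S_0$. Let $E'$ be the set of other edges. An edge $vw\in E'$ contributes $R_{v,w}R_{w,v}=P_{v,w}$ if it lies in $F$, and $-1$ otherwise. Summing over $F\cap E'$ thus yields $\prod_{vw\in E'}(P_{v,w}-1)$.

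Assign each edge of $E'$ to one endpoint. Each node receiving an edge keeps one such factor as its $\theta_v$, and the other factors are expanded into monomials. These nodes and $S_0$ together form a vertex cover. Each edge of $H$ accounts for at most four units of $\deg\Pi+|S|$. ∎

### C.3 Decoy Stars

Fix the public string. We may assume $\gamma=1/(8|E_H|)$, since a smaller $\gamma$ is a stronger requirement.

We multiply signed measures on multisets by convolution, so the product of two distributions is the distribution of an independent union. Such measures are formal power series with one variable per message. They therefore lie in an integral domain, and we may use fractions. Let $\mu_0$ be the distribution of $\mathcal R(\emptyset)$, and put $Z=\mu_0^{\lfloor\gamma n\rfloor}$.

For an injection $\phi:V_H\to[n]$, let $R_{v,B}(\phi)$ be the distribution of the shuffled messages of user $\phi(v)$ with friends $\phi(B)$, divided by $\mu_0$. A tuple $\sigma$ of at most $k$ distinct users describes a star centered at its first entry. Let $P_\sigma$ be the product of the corresponding ratios over the center and the leaves.

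Suppose a probability space generates a multiset $Y$. We say that a random variable $g$ on this space *represents* the signed measure $O\mapsto\mathbb E[g\,\mathbf 1_{Y\in O}]$. The $\ell_1$ norm of that measure is at most the $L^2$ norm $\|g\|$. Products of variables on independent spaces represent products of measures. All approximation errors below are in $\ell_1$.

Let $T$ be $R_{v,B}(\phi)$ or $P_\sigma$. Then $TZ$ and $Z$ are the message distributions of one set of $\lfloor\gamma n\rfloor$ users on two graphs differing in fewer than $k$ edges. Put $C_0=ke^{k\epsilon}$, and let $L_T$ be their likelihood ratio truncated at $C_0$. By group privacy, on a space generating $Z$,

$$0\le L_T\le C_0,\qquad L_T\text{ represents }TZ\text{ up to }C_0\delta.\tag{4}$$

**Lemma C.3.** Fix $2\le r\le k$ and a constant $c_0>0$. Draw $J=\Theta(n)$ disjoint $r$-user stars $\sigma_1,\dots,\sigma_J$ uniformly at random. With probability at least $1-n^{-2}$, the following holds for every set $A$ of at least $n/2$ other users and all $q_1,\dots,q_J\in[c_0,1-c_0]$.

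Let $D$ be the distribution of the shuffled messages of the users in these stars, when each $\sigma_j$ is independently present with probability $q_j$ and its users are friendless otherwise. There are variables $(g_\sigma)_{\sigma\in A^r}$ on a space generating $ZD$ such that:

1. $g_\sigma$ represents $(P_\sigma-1)ZD$ up to $O(\delta\sqrt n)$ whenever $\sigma$ has distinct entries;
2. after division by a constant, the family is $O(\log n/n)$-spread.

*Proof.* Let $\ell_\sigma=L_{P_\sigma}-1$, and let $\ell_\sigma=0$ if $\sigma$ has a repeated entry. These vectors have norm at most $C_0$ and span a space of dimension at most $n^k$. Write $\ell_j=\ell_{\sigma_j}$, and put

$$\hat\Sigma=\sum_j\ell_j\ell_j^\top,\qquad\Sigma_A=\mathbb E_{\sigma\in A^r}\ell_\sigma\ell_\sigma^\top,\qquad\Lambda=C_0^2(k+2)\log n.$$

**Comparing the Covariances.** Draw the stars in order, and write $\mathbb E_{j-1}$ for expectation given the first $j-1$. Let $X_j=\ell_j\ell_j^\top/C_0^2$. Since $0\preceq X_j\preceq I$, we have $\log\mathbb E_{j-1}e^{-X_j}\preceq-\frac12\mathbb E_{j-1}X_j$.

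Lieb's theorem implies $\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}e^{B+\log\mathbb Ee^X}$ for a fixed symmetric $B$ and a random symmetric $X$ (see [21]). Applying this $J$ times gives

$$\mathbb E\operatorname{tr}\exp\sum_j\big(\tfrac12\mathbb E_{j-1}X_j-X_j\big)\le n^k.$$

By Markov's inequality, $\hat\Sigma+\Lambda I\succeq\frac12\sum_j\mathbb E_{j-1}\ell_j\ell_j^\top$ with probability at least $1-n^{-2}$. At each step, every tuple of distinct users in $A$ was available and had probability at least $n^{-r}\ge2^{-k}|A|^{-r}$. Therefore

$$\hat\Sigma+\Lambda I\succeq2^{-k-1}J\,\Sigma_A.\tag{5}$$

**Two Representations of a Decoy.** Our probability space consists of a sample from $Z$ and, independently, the presence and the messages of the decoys. By (4), $\ell_\sigma$ represents $(P_\sigma-1)ZD$ up to $O(\delta)$.

Let $\chi_j=1/q_j$ if $\sigma_j$ is present, and $\chi_j=-1/(1-q_j)$ otherwise. Weighting by $\chi_j$ replaces the factor $\mu_0^r(1-q_j+q_jP_{\sigma_j})$ of $D$ by $\mu_0^r(P_{\sigma_j}-1)$. Weighting by $1+q_j\ell_j$ replaces $Z$ by $(1-q_j+q_jP_{\sigma_j})Z$, up to $O(\delta)$. Thus

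$$e_j=\chi_j(1+q_j\ell_j)$$

represents the same measure as $\ell_j$, up to $O(\delta)$. The $\chi_j$ are independent and centered, so the $e_j$ are orthogonal to one another and to every $\ell_\sigma$. Also, $\|e_j\|^2=O(1)\le\Lambda$.

**Regression on the Decoys.** Let $M=(\hat\Sigma+\Lambda I)^{-1}$. Every vector $h$ satisfies $h=\Lambda Mh+\sum_j\langle\ell_j,Mh\rangle\ell_j$. Define

$$\Gamma h=\Lambda Mh+\sum_j\langle\ell_j,Mh\rangle e_j,\qquad g_\sigma=\Gamma\ell_\sigma.$$

We have $\sum_j\langle\ell_j,Mh\rangle^2\le\langle h,Mh\rangle\le\|h\|^2$. So replacing the $\ell_j$ by the $e_j$ changes the represented measure by $O(\delta\sqrt J)$. This proves item 1.

By orthogonality, $\Gamma^\top\Gamma\preceq\Lambda^2M^2+\Lambda M\hat\Sigma M=\Lambda M\preceq I$. Hence $\|g_\sigma\|\le C_0$. Together with (5), this gives

$$\|\Gamma\Sigma_A\Gamma^\top\|\le\frac{2^{k+1}}{J}\,\|M^{-1/2}\Gamma^\top\Gamma M^{-1/2}\|\le\frac{2^{k+1}\Lambda}{J},$$

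which proves item 2. ∎

### C.4 Proof of Theorem 6.1

**Hard Distributions.** Let $t=\lfloor c_1(n/\log n)^{\rho(H)/2}\rfloor$ for a small constant $c_1$, and let $J=\lfloor n/(4k^22^k)\rfloor$. Place the following on disjoint, uniformly random tuples of users.

- For each $v$ and each $\emptyset\ne B\subseteq N(v)$, place a family of $J$ decoy stars with $|B|$ leaves. Each is independently present with probability $1/2$.
- Place $t$ *pieces*. Each is a copy of $(V_H,F)$, where $F\subseteq E_H$ is uniform subject to a prescribed parity of $|E_H\setminus F|$.

These occupy at most $n/2$ users, and the other users are friendless. In the distribution $\mathcal D_j$, the first $j$ pieces are even and the rest are odd.

Since $H$ is connected and not a star, its only copies are the pieces with $F=E_H$. The count is thus $0$ under $\mathcal D_0$. Under $\mathcal D_t$, it is at least $2^{-|E_H|}t$ with probability $1-o(1)$.

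We show that the collector's views under $\mathcal D_{j-1}$ and $\mathcal D_j$ have total variation distance

$$O\big((\log n/n)^{\rho(H)/2}\big).\tag{6}$$

For small $c_1$, the views under $\mathcal D_0$ and $\mathcal D_t$ then have distance at most $1/10$. Under one of the two distributions, the error must be at least $2^{-|E_H|-1}t$ with probability at least $2/5$. This gives the theorem.

**Conditioning.** Condition on the public string, the decoy positions, and all pieces but the $j$-th. Let $A$ be the set of remaining users, so $|A|\ge n/2$. Condition also on the direct reports of users outside $A$. All these data have the same distribution in the two cases.

By edge LDP, the decoys remain independently present, with probabilities in $[c_0,1-c_0]$ for $c_0=1/(1+e^{2k\epsilon})$. Except with probability $O(n^{-2})$, Lemma C.3 applies to every family. Let $D_{v,B}$ be the message distribution of family $(v,B)$.

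The position $\phi$ of the $j$-th piece is a uniform injection into $A$. Let $1+\zeta_{v,B}(\phi)$ be the density of the direct report of $\phi(v)$ with friends $\phi(B)$, relative to her report with no friends. We view these variables on the space where all users in $A$ are friendless. They are bounded and centered, and those of different users are independent. After division by a constant, each family $\zeta_{v,B}$ is therefore $(1/|A|)$-spread. Here we set it to zero on tuples with repeated users.

Let $\mu'$ be the message distribution of the other pieces. The difference between the two conditional views is

$$2^{1-|E_H|}\;\mathbb E_\phi[\nu(\phi)]\;\mu_0^{|A|}\,\mu'\prod_{v,B}D_{v,B},\tag{7}$$

where the $\zeta$ factors act as densities on the direct reports from $A$.

**Bounding One Term.** Consider a term $\Pi\prod_{v\in S}\theta_v$ from Lemma C.2. Since $4|E_H|\lfloor\gamma n\rfloor\le|A|$, the measure $\mu_0^{|A|}$ contains a separate copy of $Z$ for every factor.

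- Pair each factor $T$ of $\Pi$ with a copy of $Z$, and represent the pair by $L_T$ from (4). Let $g_0(\phi)$ be the product of these variables, and let $g_0(\phi)=0$ if $\phi$ is not injective.
- If $\theta_v=P_{v,B}-1$, pair it with $ZD_{v,B}$, and represent the pair by the variable $g_v(\phi)$ from Lemma C.3.
- If $\theta_v=\zeta_{v,B}$, let $g_v(\phi)=\zeta_{v,B}(\phi)$. Denote the set of these nodes by $S'$.

Each paired measure has $\ell_1$ norm $O(1)$, so the total representation error is $O(\delta\sqrt n)=O(1/n)$. The unused factors of (7) form a probability measure and cannot increase the norm. A uniform map into $A$ is injective with probability at least $1/2$. Hence the term has $\ell_1$ norm at most $2\|\Xi\|+O(1/n)$, where

$$\Xi=\mathbb E_{\phi\in A^{V_H}}\;g_0(\phi)\prod_{v\in S}g_v(\phi).$$

These factors live on independent spaces, except that those in $S'$ share one. Split $\Xi=\sum_\psi\Xi_\psi$ according to $\psi=\phi|_{S'}$. Parts for which $\psi$ has different images are orthogonal, so $\|\Xi\|^2\le k!\sum_\psi\|\Xi_\psi\|^2$. The last sum is exactly the squared norm obtained by giving each $v\in S'$ an independent copy of the direct reports.

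Lemma C.1 now applies. As $S$ is a vertex cover, it gives $\|\Xi\|^2=O((\log n/n)^{\rho(H)})$. Since $\rho(H)\le2$, the errors $O(1/n)$ and $O(n^{-2})$ are absorbed. Summing the $O(1)$ terms proves (6). ∎

### C.5 Proof of Theorem 6.2

Treat direct reports as shuffled messages tagged with the sender, which at most triples $\epsilon$. Fix the public string.

**A Random Matching.** Let $W$ be a set of at least $\lfloor\gamma n\rfloor$ users. Suppose their edges are fixed, apart from a uniform perfect matching $\pi$ between two sets of $m$ users in $W$. Let $L(a,b)$ be the density of their shuffled messages given $\pi(a)=b$, relative to the unconditioned distribution. Then

$$L(a,b)=m\Pr[\pi(a)=b\mid\text{messages}]\le m,\qquad\mathbb E_aL(a,b)=\mathbb E_bL(a,b)=1.$$

Changing at most four edges turns a uniform matching into a uniform matching with $\pi(a)=b$. Group privacy thus gives $\mathbb E(L-e^{4\epsilon})_+=O(\delta)$, and so

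$$\|L(a,b)\|^2\le e^{4\epsilon}+O(m\delta)=O(1).\tag{8}$$

Put $g=L-1$. For scalars $c_{ab}$, the variable $\mathbb E_{a,b}\,c_{ab}g(a,b)$ is the centered conditional expectation of $\frac1m\sum_ac_{a\pi(a)}$. The latter has variance at most $\mathbb E_{a,b}\,c_{ab}^2/(m-1)$ [14]. After division by a constant, $g$ is therefore $O(1/m)$-spread.

**Cycles.** Arrange $\tau$ layers cyclically, each consisting of $\lfloor n/k\rfloor$ fixed paths. The paths in layer $l$ have $k_l\ge2$ nodes, with $\sum_lk_l=k$. A perfect matching joins the right ends of each layer to the left ends of the next. Partition the users into $\tau$ sets of size at least $\lfloor n/\tau\rfloor$, with the $l$-th set containing the $l$-th matching.

In $\mathcal D_j$, we first form $j$ cycles, each from one uniformly random unused path per layer. The remaining ends are matched uniformly and independently. The count is $j$ plus the number of fixed points of a uniform permutation, and that number has mean $1$.

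Let $j\le n/(2k)$, and condition on the first $j$ cycles. Reveal the messages of the $\tau$ sets separately. They are independent under $\mathcal D_j$, and their density under $\mathcal D_{j+1}$ is

$$\mathbb E_{a_1,\dots,a_\tau}\prod_lL_l(a_l,a_{l+1})=1+\mathbb E_{a_1,\dots,a_\tau}\prod_lg_l(a_l,a_{l+1}).$$

The other subproducts vanish because $g_l$ has zero row and column means.

Let $K_l=\langle g_l(a_l,a_{l+1}),g_l(a'_l,a'_{l+1})\rangle$ for an independent tuple $a'$. The last term has squared norm $\mathbb E\prod_lK_l$. By Finner's inequality, this is at most $\prod_l(\mathbb EK_l^2)^{1/2}=O(n^{-\tau/2})$. Thus, for $t=\lfloor c_1n^{\tau/4}\rfloor$ with $c_1$ small, the views under $\mathcal D_0$ and $\mathcal D_t$ have distance at most $1/10$. Their counts differ by at least $t/2$ with probability $1-o(1)$, which proves item 1.

**Paths.** Here $k\ge6$. Take $m_0=\lfloor(1-\gamma)n/k\rfloor$ fixed left paths with $k-5$ edges, and $m_0$ fixed right paths with one edge. Join their inner ends by a uniform matching $\pi$.

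Give each left path $a$ a sign $\alpha_a$ and each right path $b$ a sign $\beta_b$. The outer end of a path is joined to a reserved pendant user exactly when its sign is $+1$. The count is then the number of $a$ with $\alpha_a=\beta_{\pi(a)}=1$. In $\mathcal D_j$, the signs are uniform, except that $j$ random matched pairs are conditioned to have equal signs. The count has mean $(m_0+j)/4$ and variance $O(n)$.

Let $W$ consist of everyone except the outer ends and the pendant users, so $|W|\ge\gamma n$. The lists in $W$ depend only on $\pi$, and the other lists depend only on the signs. Reveal the signs and the messages of $W$.

For $j\le m_0/2$, condition on the first $j$ pairs, and put $m=m_0-j$. The density of $\mathcal D_{j+1}$ relative to $\mathcal D_j$ is $1+\mathbb E_{a,b}L(a,b)\alpha_a\beta_b$. The summands are orthogonal, so by (8) the second term has squared norm $O(m^{-2})$. Thus, for $t=\lfloor c_1n\rfloor$ with $c_1$ small, the views under $\mathcal D_0$ and $\mathcal D_t$ have distance at most $1/10$. Their counts differ by $\Omega(n)$ with probability $1-o(1)$, which proves item 2. ∎
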